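# Feature Screening by Subsampling without Level Labels: The Minimax Rate and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several subsampling methods score a qualitative covariate within each subsample and then combine the scores, without recording which level is which. We determine the best possible accuracy of all such *label-free* methods for the R-squared screening measure. We assume $B$ independent subsamples of size $n$ and a bounded response with variance bounded away from zero. For $l\ge 20n$ levels, the minimax error has order $\min\{1,l/L\}$, where $L=nK^2/\log(en/K)$ and $K=\min\{n,\log(nB)\}$. We also find the rate for smaller $l$, provided that $l\ge\log B$. Polynomially many subsamples thus handle the same order of levels as a single one, namely $n\log n$. Exponentially many handle order $n^3$, and no further gain is possible. In particular, two covariates with $O(n^3)$ levels can have R-squared values above $0.99$ and below $0.01$, while every label-free subsample statistic has exactly the same distribution for both.

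## A Introduction and Discussions

### A.1 Label-Free Screening Measures

Qualitative covariates with many levels are common in massive datasets. Zhu et al. (2022) adapted sure independence screening (Fan and Lv, 2008) to such data by estimating each marginal R-squared from $B$ subsamples of size $n$. Their AVS measure averages the subsample R-squared values, and their DAS measure first applies a jackknife correction. Their AMS measure instead pools the moments of each level across subsamples.

For a covariate with $l$ levels of probabilities $\pi_1,\dots,\pi_l$, they bound the bias of AVS by $O(l/n)$ and that of DAS by $O(n^{-2}\sum_j\pi_j^{-1})$. Their conditions require $n\min_j\pi_j\to\infty$, and hence $l\ll n$. One might hope to remove this restriction by a higher order jackknife, by a median or a vote, or by dividing by an estimated standard error as in their confidence adjusted method.

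All these modifications share a property of AVS and DAS, with absent levels omitted from each subsample. The result is unchanged if the levels are renamed separately within each subsample. Define the *pattern* of a subsample to be its $n$ responses together with the partition of its rows into groups having the same level. We call a procedure *label-free* if it is a possibly randomized function of the $B$ patterns. Its memory, its computation and its way of combining subsamples are unrestricted. The AMS measure is not label-free.

### A.2 The Number of Levels That Can Be Handled

For a bounded, nondegenerate response and independent subsamples, we show that the critical number of levels for label-free procedures is

$$L(n,B)=\frac{nK_n^2}{\log(en/K_n)},\qquad K_n=\min\{n,\log(nB)\}.\tag{A.1}$$

For fixed constants $C>0$ and $0<c<1$, its order is as follows.

| Number of subsamples | Order of $L(n,B)$ |
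|---|---|
| $1\le B\le n^C$ | $n\log n$ |
| $\log n\le\log B\le n^{1-c}$ | $n(\log B)^2/\log n$ |
| $\log B\ge cn$ | $n^3$ |

The upper bound comes from a nonlinear aggregation step. It recovers the expected level counts of a subsample $m$ times larger without matching any levels. The lower bound comes from two fixed distributions whose level probabilities satisfy exact power sum identities.

### A.3 Related Literature

For one sample, the threshold $n\log n$ is familiar from entropy estimation (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). Zeng et al. (2024) prove a lower bound of this type for treatment effects with a discrete covariate. The case $B=1$ of our result belongs to this line of work, and our contribution is the dependence on $B$. Our Chebyshev bias correction follows the idea of Wu and Yang (2019).

The existing lower bound arguments do not give this dependence. Those based on two priors compare mixtures, and closeness of the mixtures for one subsample does not extend to $B$ subsamples from a common distribution. Applied to the pooled data, they give a threshold of order $nB\log(nB)$. Fixed pairs of distributions are used by Raskhodnikova et al. (2009), Valiant (2011) and Valiant and Valiant (2011). Their Poisson and Gaussian approximations, however, do not give the exponentially small errors needed for large $B$.

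Shamir et al. (2014) and Rosenblatt and Nadler (2016) study the bias of particular averaged estimators. Hernández (2026) studies partial identification of mutual information when each level is observed a bounded number of times, which is a different restriction from ours.

Two further tools have classical origins. Lemma E.2 uses Markov's moment problem for bounded densities (Krein and Nudelman, 1977). Lemma E.3 expands a generalized multinomial law around a multinomial one, in the spirit of Roos (2002), Daskalakis et al. (2015) and Han and Niles-Weed (2024). We prove the versions that we need.

## B Theoretical Properties of Label-Free Measures

Throughout, $n,l\ge2$ and $B\ge1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### B.1 The Minimax Rate

Let $Z\in\{1,\dots,l\}$ be the covariate and $Y$ the response. Levels of probability zero are allowed. The screening measure is $\mathcal R^2=\mathrm{var}\{E(Y|Z)\}/\mathrm{var}(Y)$.

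**Assumption B.1 (Response).** *We have $|Y|\le1$ and $\mathrm{var}(Y)\ge\sigma^2$ for a given $\sigma\in(0,1]$.*

**Assumption B.2 (Sampling).** *The $B$ subsamples are independent, and each has $n$ i.i.d. rows.*

Assumption B.2 is the divide-and-conquer setting. It also describes random or sequential addressing sampling from $N$ i.i.d. rows, outside the event that a row is used twice. That event has probability $O\{(nB)^2/N\}$. We do not treat heavily overlapping subsamples.

Write $\|\cdot\|_2$ for the root mean square, and define

$$\mathcal E(n,B,l)=\inf_{\widehat R^2}\ \sup\ \|\widehat R^2-\mathcal R^2\|_2 .$$

The infimum is over label-free estimators, and the supremum is over distributions satisfying Assumption B.1. Let

$$h=\min\{n,l\},\qquad K=\min\{h,\log(hB)\},\qquad \Lambda=\frac{nK^2}{\log(eh/K)}.$$

Thus $\Lambda=L(n,B)$ when $l\ge n$.

**Theorem B.3.** *Under Assumptions B.1 and B.2, the minimax error satisfies the following bounds.*

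*(a) For all $n$, $B$ and $l$,*
$$\mathcal E(n,B,l)\le C\sigma^{-2}\big[(nB)^{-1/2}+\min\{1,l/\Lambda\}\big].$$

*(b) If $l\ge\min\{20n,\log B\}$, then*
$$\mathcal E(n,B,l)\ge c\big[(nB)^{-1/2}+\min\{1,l/\Lambda\}\big].$$

Section C.1 contains the proof. We do not claim that (a) is sharp when $l<\min\{20n,\log B\}$. For $l\ge n$ the term $(nB)^{-1/2}$ can be dropped, since $l/\Lambda\ge K^{-2}\ge c(nB)^{-1/2}$.

**Remark.** Suppose that $n^c\le l\le n$ and $B\le n^C$. By (b), the worst-case error is at least of order $l/(n\log n)$. Without a condition on rare levels, therefore, no label-free correction improves the order $l/n$ by more than one logarithm.

**Remark.** Keeping the labels can save exponentially many subsamples. The map $(\pi,a)\mapsto a^2/\pi$ has partial derivatives bounded by $1$ and $2$ on the cone $|a|\le\pi$. Hence the pooled plug-in estimator of $E\{E(Y|Z)^2\}$, on which AMS is based, has mean absolute error at most $3\sum_j\{\pi_j/(nB)\}^{1/2}\le3\{l/(nB)\}^{1/2}$. Let $l\asymp n^{1+\gamma}$ with $0<\gamma<2$. Pooling is then consistent once $B\gg n^\gamma$. A uniformly consistent label-free estimator exists if and only if $\log B\gg n^{\gamma/2}(\log n)^{1/2}$.

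### B.2 Indistinguishable Covariates

Beyond the threshold, even an almost perfect predictor cannot be distinguished from an almost useless one.

**Theorem B.4.** *Let Assumption B.2 hold and fix $\delta\in(0,1/2)$. For all $n$ and $B$, there are distributions $P$ and $Q$ of $(Z,Y)$ with the same marginals, with $Y$ uniform on $\{-1,1\}$, and with*
$$\mathcal R^2(P)\ge1-\delta,\qquad \mathcal R^2(Q)\le\delta.$$
*They can be chosen to satisfy either one of the following statements.*

*(a) There are at most $C_\delta L(n,B)$ levels, where $C_\delta$ depends only on $\delta$. The two joint laws of the $B$ patterns are within $\delta$ in total variation.*

*(b) There are at most $C\delta^{-2}n^3$ levels, and the two laws of a pattern are identical.*

Section C.2 contains the proof. Theorems B.3 and B.4 give a cube-root law. As $l\to\infty$ with $\sigma$ fixed, some choice of $B$ permits uniformly consistent label-free estimation if and only if $n\gg l^{1/3}$.

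**Remark.** Zhu et al. (2022) code a covariate by $l-1$ dummy variables, which singles out a baseline level. Our lower bounds remain valid when that level keeps its label. In the examples of Theorem B.4, both $E(Y)$ and the baseline mean are zero, so the two definitions of $\mathcal R^2$ agree.

### B.3 Consequences for Screening

Consider $p$ qualitative covariates, each having at most $l$ levels, with marginal measures $\mathcal R_1^2,\dots,\mathcal R_p^2$. A label-free rule may use the patterns of all covariates jointly.

**Theorem B.5.** *Let Assumptions B.1 and B.2 hold, with $l\ge n$ and $\delta\in(0,1/2)$.*

*(a) Suppose that $B\ge k_0=\lceil8\log(p/\delta)\rceil$, and let $B'=\lfloor B/k_0\rfloor$. There are label-free estimators such that, with probability at least $1-\delta$,*
$$\max_{i\le p}|\widehat R_i^2-\mathcal R_i^2|\le C\sigma^{-2}\,l/L(n,B').$$
*If $l\le c\sigma^2R_{\min}L(n,B')$, then on this event the rule $\widehat R_i^2>R_{\min}/2$ keeps every covariate with $\mathcal R_i^2\ge R_{\min}$ and none with $\mathcal R_i^2\le R_{\min}/4$.*

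*(b) Suppose that $l\ge C_\delta L(n,B)$, and consider any label-free rule that keeps at most $d_0$ covariates. There is a distribution in which one covariate has $\mathcal R_i^2\ge1-\delta$, all the others have $\mathcal R_i^2\le\delta$, and the strong covariate is kept with probability at most $d_0/p+\delta$.*

Section D contains the proof. If $k_0\le\min\{B,(nB)^{1/2}\}$, then $\log(nB')\ge\log(nB)/4$. The two thresholds then have the same order for fixed $\delta$, $\sigma$ and $R_{\min}$. Note that the competing covariates in (b) are weakly dependent on $Y$, rather than independent of it.

## C Proof of the Main Theorems

Let $\psi_r(x)=e^{-x}x^r/r!$, and let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$.

### C.1 Proof of Theorem B.3

**1. Proof of (a).**

Write $\mu_j=E(Y|Z=j)$. We first estimate $\theta=\sum_j\pi_j\mu_j^2$.

**Step 1. (Reduction to Poisson counts)** Replace each response $Y$ by an independently drawn sign with mean $Y$. This preserves $\theta$. For subsample $k$, draw $\nu_k\sim\mathrm{Poisson}(n/2)$ and keep the first $\min\{\nu_k,n\}$ rows. Let $S_{kj}$ and $T_{kj}$ count the positive and negative signs at level $j$.

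For the analysis, extend each subsample by fictitious i.i.d. rows, and mark by a star any quantity computed from the first $\nu_k$ rows. Put $x_j=n\pi_j/2$. The counts $S^*_{kj}$ and $T^*_{kj}$ are independent Poisson variables with means $u_j=x_j(1+\mu_j)/2$ and $v_j=x_j(1-\mu_j)/2$. Moreover,

$$E\,2^{\nu_k-n}=2^{-n}e^{n/2}\le e^{-n/6},\qquad E(\nu_k-n)_+^2\le2e^{-n/6}.\tag{C.1}$$

For $r=s+t\ge2$, let $U(s,t)=\{(s-t)^2-r\}/\{r(r-1)\}$, and set $U=0$ otherwise. This is the average product over pairs of signs. Hence $|U|\le1$, and

$$\sum_{s+t=r}U(s,t)\psi_s(mu_j)\psi_t(mv_j)=\mu_j^2\psi_r(mx_j)\qquad(r\ge2,\ m\ge1).\tag{C.2}$$

**Step 2. (Approximation)** For an integer $d\ge1$, define

$$f(y)=\frac{1-\mathcal T_d(1-y/d)}{d}=y-\sum_{r=2}^dc_r\frac{y^r}{r!},$$

and put $c_r=0$ for $r>d$. We have $|\mathcal T_d(1-y/d)|\le1$ on $[0,2d]$, and $|\mathcal T_d(1-y/d)|\le(2y/d)^d\le e^y$ for $y>2d$. Thus $|f(y)|e^{-y}\le2/d$ for all $y\ge0$. The formula $\mathcal T_d^{(r)}(1)=\prod_{i=0}^{r-1}(d^2-i^2)/(2i+1)$ gives $|c_r|\le d^{r-1}/r!$.

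For an integer $m\ge1$ and $r\ge2$, let $w_r=\{r(1-1/m)^{r-1}+c_r\}/m$. Then

$$\sum_{r\ge2}(r+1)|w_r|\le2m^2+2e^d.\tag{C.3}$$

Summing the exponential series gives

$$\sum_{r\ge2}r\psi_r(x)=x-xe^{-x},\qquad \sum_{r\ge2}w_r\psi_r(mx)=xe^{-x}-\frac{f(mx)e^{-mx}}m.$$

Define

$$V_k=\sum_j(S_{kj}+T_{kj})U(S_{kj},T_{kj}),\qquad F_m(s,t)=\sum_j\psi_s(mu_j)\psi_t(mv_j).$$

Add the two series at $x=x_j$, multiply by $\mu_j^2$, and sum over $j$. By (C.2),

$$\Big|\theta-\frac2n\Big\{EV_1^*+\sum_{s+t\ge2}w_{s+t}U(s,t)F_m(s,t)\Big\}\Big|\le\frac{4l}{nmd}.\tag{C.4}$$

Let $\widehat\theta$ be obtained by replacing $EV_1^*$ by $\overline V=B^{-1}\sum_kV_k$ and $F_m$ by an estimator $\widehat F_m$. For $m=1$, take $\widehat F_1(s,t)$ to be the average number of levels with counts $(s,t)$. For $2\le m\le h$, take the estimator of Lemma E.1. In both cases $\widehat\theta$ is label-free.

**Step 3. (Stochastic error)** For $r=s+t\ge2$, we have $rU(s,t)=r-4st/(r-1)$. Increasing $s$ by one changes this by $1-4t(t-1)/\{r(r-1)\}\in[-3,1]$. Together with symmetry and the cases $r\le1$, this shows that adding a row changes $V_k$ by at most $3$.

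The Efron–Stein inequality therefore gives $\mathrm{var}(V_k^*|\nu_k)\le18\nu_k$. Also, $E(V_k^*|\nu_k)$ is $3$-Lipschitz in $\nu_k$. Hence $\mathrm{var}(V_k^*)\le Cn$, and (C.1) yields

$$\|\overline V-EV_1^*\|_2\le C\{(n/B)^{1/2}+e^{-n/12}\}.\tag{C.5}$$

Let $\Delta_F=\|\sum_{s+t\ge2}w_{s+t}U(s,t)\{\widehat F_m(s,t)-F_m(s,t)\}\|_2$. Put $\xi=\log(eh/K)\ge1$, and choose

$$d=\lceil\kappa K\rceil,\qquad m=\max\{1,\lfloor\kappa K/\xi\rfloor\},$$

where the constant $\kappa\in(0,1)$ satisfies $\kappa\{4+\log(90/\kappa)\}\le1/24$. We will use $K\le n$ and $(h/B)^{1/2}\le he^{-K/2}$.

**Step 3.1. ($m=1$)** The correction term is the average over $k$ of $\sum_jc_{S_{kj}+T_{kj}}U(S_{kj},T_{kj})$. Its starred version has independent summands, which are bounded by $e^d$ and vanish at absent levels. Its variance is thus at most $e^{2d}\sum_j\min\{1,x_j\}\le e^{2d}h$. Adding a row changes it by at most $2e^d$. By (C.1),

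$$\Delta_F\le Ce^d\{(h/B)^{1/2}+e^{-n/12}\}\le Che^{-K/24}.$$

**Step 3.2. ($m\ge2$)** Now $m\le\kappa K/\xi\le h$. The function $x\log(90h/x)$ increases on $(0,h]$, so

$$m\log(90h/m)\le\frac{\kappa K}{\xi}\Big\{\log\frac hK+\log\xi+\log\frac{90}\kappa\Big\}\le\kappa K\{2+\log(90/\kappa)\}.$$

We also have $m^2+e^d\le Ce^{2\kappa K}$. Lemma E.1 and (C.3) give

$$\Delta_F\le Ce^{2\kappa K}(90h/m)^m\,he^{-K/12}\le Che^{-K/24}.$$

**Step 4. (Conclusion)** We have $md\ge\kappa^2K^2/(2\xi)$ and $(h/n)e^{-K/24}\le Cl/\Lambda$. Combining (C.4), (C.5) and the bounds on $\Delta_F$, we obtain

$$\|\widehat\theta-\theta\|_2\le C\{(nB)^{-1/2}+l/\Lambda\}.$$

Let $\overline Y$ and $\widehat v$ be the mean and variance of all $nB$ original responses. Define $\widehat R^2$ by projecting $(\widehat\theta-\overline Y^2)/\max\{\widehat v,\sigma^2\}$ onto $[0,1]$. Since $0\le\mathcal R^2\le1$, its error is at most $1$, and also at most

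$$\sigma^{-2}\{|\widehat\theta-\theta|+2|\overline Y-EY|+|\widehat v-\mathrm{var}(Y)|\}.$$

The last two terms in braces have root mean square $O\{(nB)^{-1/2}\}$. This proves (a).

**2. Proof of (b).**

All the distributions below have $Y$ uniform on $\{-1,1\}$, so they satisfy Assumption B.1.

**Step 1. (Construction)** Take the multisets $A$ and $A'$ of Lemma E.2, with parameters $D$, $q\ge D$ and $\eta$. Let $s(A)$ and $s(A')$ be their sums, and put $g=s(A)+s(A')$. Choose $\lambda>0$ and integers $J\ge1$ and $M\ge0$ such that $\lambda(2Jg+M)\le n$.

A *block* contains two levels for each element $x$ of $A$ and each element $x$ of $A'$. Both levels have probability $\lambda x/n$. Such a pair is *informative* if $Y=1$ on one level and $Y=-1$ on the other. Otherwise $Y$ is a fair sign on both. Under $P$ the informative pairs are those of $A$, and under $Q$ they are those of $A'$.

The covariate consists of $J$ blocks, $M$ background levels of probability $\lambda/n$ each, and one baseline level carrying the remaining probability. Outside the blocks, $Y$ is a fair sign. There are at most $10Jq+M+1$ levels, and

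$$\mathcal R^2(P)=2J\lambda s(A)/n,\qquad \mathcal R^2(Q)=2J\lambda s(A')/n.\tag{C.6}$$

Let $\Delta$ be the total variation distance between the two laws of one pattern. For $B$ patterns the distance is at most $B\Delta$. If $B\Delta\le1/2$, Le Cam's two-point inequality gives $\mathcal E\ge\{\mathcal R^2(P)-\mathcal R^2(Q)\}/4$.

**Step 2. (The parametric term)** Take two equally likely levels with conditional means $\pm t$, so that $\mathcal R^2=t^2$. Comparing $t=1/2$ with $t=1/2+c(nB)^{-1/2}$ gives $\mathcal E\ge c(nB)^{-1/2}$, even when labels are available.

Since $K\ge\log h$, we have $l/\Lambda\le Cl/n$. The parametric term therefore suffices if $l^2B\le n$. It also suffices if $l<40$, because the hypothesis then forces $\log B<40$. From now on we assume $l\ge40$ and $n\le l^2B$. In particular, $n\le h^2B$.

**Step 3. (Separation)** Suppose that

$$2\le D\le l/20,\qquad M\le l/4,\qquad \lambda D\le n/16,\qquad \lambda M\le n/2.\tag{C.7}$$

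Set $\eta=1/8$ and

$$q_0=\big\lfloor\min\{l/20,\ nD^2/(16\lambda)\}\big\rfloor,\qquad q=\min\{q_0,D^3\},\qquad J=\lfloor q_0/q\rfloor.$$

Then $q\ge D$ and $q_0/2\le Jq\le q_0$, and Lemma E.2 gives $g\le4D$. Either $J=1$ or $q=D^3$, and in both cases $JD\le n/(16\lambda)$. The construction is therefore valid, and it uses at most $l/2+l/4+1\le l$ levels. By (C.6) and Lemma E.2,

$$\mathcal R^2(P)-\mathcal R^2(Q)\ge\frac{\lambda Jq}{8nD^2}\ge c\min\Big\{1,\frac{\lambda l}{nD^2}\Big\}.\tag{C.8}$$

**Step 4. (Choice of parameters)** It remains to satisfy (C.7) with $nD^2/\lambda\le C\Lambda$ and $B\Delta\le1/2$. Put $K_0=\log(hB)\ge\log2$. Whenever $J\le h$,

$$4B\sqrt n\,J\le4e^{2K_0}\le e^{5K_0}/2.\tag{C.9}$$

Let $c_1$ be a sufficiently small absolute constant. We distinguish three cases.

**Step 4.1. ($K_0\le c_1h$)** Take

$$D=\lceil10K_0\rceil,\qquad\lambda=\tfrac1{28}\log(h/D),\qquad M=\lfloor h/(4\lambda)\rfloor.$$

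A small $c_1$ makes $h/D$ as large as needed. Then $\lambda\ge1$, (C.7) holds, $J\le h$ and $M\ge h/(8\lambda)$. Since $\lambda e^{13\lambda}\le e^{14\lambda}=(h/D)^{1/2}$,

$$44g^2e^{13\lambda}/M\le CD(D/h)^{1/2}\le D/6.$$

Now $2^{-D}e^{D/6}\le e^{-D/2}\le e^{-5K_0}$, so Lemma E.3(c) and (C.9) give $B\Delta\le1/2$. Here $K=K_0$ and $nD^2/\lambda\asymp\Lambda$.

**Step 4.2. ($K_0>c_1h$ and $l\ge20n$)** Here $\Lambda\asymp n^3$. Take $D=n$, $\lambda=1/16$ and $M=0$. Then (C.7) holds, and $\Delta=0$ by Lemma E.3(a).

**Step 4.3. ($K_0>c_1h$ and $l<20n$)** Here $\Lambda\asymp nl^2$. The hypothesis gives $\log B\le l$, so $K_0\le2l$. Take $D=\lfloor l/20\rfloor\ge l/40$ and $M=0$, and let $\lambda\le1/16$ be an absolute constant. Then (C.7) holds and $J\le l/20\le h$. Lemma E.3(b) with $\rho=1/(16\lambda)$ gives $\Delta\le4\sqrt nJ(16e\lambda)^D$. For small enough $\lambda$, we have $(16e\lambda)^D\le e^{-10l}\le e^{-5K_0}$, and (C.9) gives $B\Delta\le1/2$.

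In every case, (C.8) yields $\mathcal E\ge c\min\{1,l/\Lambda\}$. Together with Step 2, this proves (b). □

### C.2 Proof of Theorem B.4

Use the construction of Section C.1 with $\eta=\delta/9$ and $q=\lceil D^3/\eta^2\rceil$. The quantity $a=\eta q/D^2$ of Lemma E.2 lies in $[D/\eta,2D/\eta]$. Consequently,

$$a\le g\le4D/\eta,\qquad s(A')\le4\eta a+3D\le7\eta g.$$

If the blocks have total probability at least $1-2\eta$, then (C.6) gives $\mathcal R^2(Q)\le7\eta\le\delta$ and $\mathcal R^2(P)\ge(1-2\eta)(1-7\eta)\ge1-\delta$.

**1. Proof of (b).** Take $D=n$, $J=1$, $M=0$ and $\lambda=(1-\eta)n/(2g)$. The block has probability $1-\eta$, and there are at most $10q+1\le C\delta^{-2}n^3$ levels. Lemma E.3(a) gives $\Delta=0$.

**2. Proof of (a).** Put $K_0=\log(nB)$, and let $c_\delta$ be sufficiently small in terms of $\delta$. If $K_0>c_\delta n$, then $n^3\le C_\delta L(n,B)$, and (b) applies. Otherwise take

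$$D=\lceil10K_0+2\log(1/\delta)\rceil,\quad \lambda=\tfrac1{28}\log(n/D),\quad M=\Big\lfloor\frac{\eta n}{2\lambda}\Big\rfloor,\quad J=\Big\lfloor\frac{(1-\eta)n}{2\lambda g}\Big\rfloor.$$

Since $D\le\{12+3\log(1/\delta)\}K_0$, a small $c_\delta$ makes $n/D$ as large as needed. We may thus assume that $\lambda\ge1$, $2\lambda g\le\eta n$, $M\ge\eta n/(4\lambda)$, and

$$44g^2e^{13\lambda}/M\le C\eta^{-3}D(D/n)^{1/2}\le D/6.$$

The blocks then have total probability in $[1-2\eta,1-\eta]$, and $1\le J\le n$. By Lemma E.3(c),

$$B\Delta\le4Bn^{3/2}e^{-D/2}\le4\delta e^{-3K_0}\le\delta.$$

Finally, $Jq\le nq/(2\lambda a)=nD^2/(2\eta\lambda)\le C_\delta L(n,B)$, and $M+1\le2n\le CL(n,B)$. This bounds the number of levels. □

## D Screening Consistency

This section proves Theorem B.5.

**1. Proof of (a).** Form $k_0$ disjoint groups of $B'$ subsamples. For each covariate, apply Theorem B.3(a) in every group and take the median. By Markov's inequality, the error in one group exceeds twice its root mean square bound with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half of the groups with probability at most $e^{-k_0/8}\le\delta/p$. A union bound proves the first claim. Under the stated condition on $l$, the uniform error is below $R_{\min}/4$, which proves the second.

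**2. Proof of (b).** Take $P$ and $Q$ from Theorem B.4(a). Let $Y$ be a fair sign, and let the covariates be independent given $Y$. Under $\mathbb P_0$, every pair $(Z_i,Y)$ has law $Q$. Under $\mathbb P_i$, the $i$th pair has law $P$ and the others have law $Q$.

Given the responses, the partitions of the other covariates are independent of those of covariate $i$. They have the same conditional law under $\mathbb P_0$ and $\mathbb P_i$. The two joint laws of all patterns are therefore within $\delta$ in total variation. Since $\sum_i\mathbb P_0(i\text{ is kept})\le d_0$, some $i$ satisfies $\mathbb P_i(i\text{ is kept})\le d_0/p+\delta$. □

## E Technical Lemmas

### E.1 A Lemma for the Upper Bound

**Lemma E.1.** *In the setting of the proof of Theorem B.3(a), let $2\le m\le h$. There are label-free estimators $\widehat F_m(s,t)$, bounded uniformly in $(s,t)\ne(0,0)$, such that*
$$\|\widehat F_m(s,t)-F_m(s,t)\|_2\le(90h/m)^m\big(B^{-1/2}+e^{-n/6}\big).$$

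*Proof.* Fix complex numbers $\alpha$ and $\beta$ of modulus one. Put

$$W_{kj}=\alpha^{S_{kj}}\beta^{T_{kj}}-1,\qquad y_j=EW^*_{kj}=e^{u_j(\alpha-1)+v_j(\beta-1)}-1.$$

We have $|W_{kj}|\le2$, and $W_{kj}=0$ at absent levels. The same holds for $W^*_{kj}$, so $|y_j|\le2\min\{1,x_j\}$ and $\sum_j|y_j|\le2h$. Let $\rho=m/(4h)\le1/4$. For $|z|=\rho$, define

$$G(z)=\prod_j(1+zy_j),\qquad\widehat G(z)=\frac1B\sum_k\prod_j(1+zW_{kj}).$$

The statistic $\widehat G$ is label-free. Each of its products has at most $h$ factors different from one, and so has modulus at most $e^{m/2}$.

By independence, the starred product has mean $G(z)$. It differs from the observed product only when $\nu_k>n$. In that case its modulus is at most

$$e^{2\rho\min\{l,\nu_k\}}\le e^{m\nu_k/(2n)}\le e^{m/2}2^{\nu_k-n}.$$

By (C.1), it follows that

$$\|\widehat G(z)-G(z)\|_2\le\epsilon\stackrel{\rm def}{=}2e^{m/2}\big(B^{-1/2}+e^{-n/6}\big).$$

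Since $|zy_j|\le1/2$, we have $|G(z)|\ge\exp(-2\rho\sum_j|y_j|)\ge e^{-m}$. Let $b_r=\sum_jy_j^r$. Expanding the logarithm gives, for $r\ge1$,

$$b_r=\frac{(-1)^{r-1}r}{\pi\rho^r}\int_0^{2\pi}\log|G(\rho e^{\mathrm i\omega})|\,e^{-\mathrm ir\omega}\,d\omega.$$

Define $\widehat b_r$ by substituting $\max\{|\widehat G|,e^{-m}\}$ for $|G|$. The logarithm is $e^m$-Lipschitz on $[e^{-m},\infty)$. Minkowski's inequality therefore gives $\|\widehat b_r-b_r\|_2\le2r\rho^{-r}e^m\epsilon$.

Finally,

$$\sum_{r=1}^m\binom mr b_r=\sum_j\{(1+y_j)^m-1\}=\sum_{s,t\ge0}F_m(s,t)\alpha^s\beta^t-l.$$

Let $\widehat F_m(s,t)$ be the $(s,t)$th Fourier coefficient of $\sum_r\binom mr\widehat b_r$, viewed as a bounded function of $(\alpha,\beta)$. For $(s,t)\ne(0,0)$, its root mean square error is at most $2m(1+1/\rho)^me^m\epsilon$. The claim follows from $1+1/\rho\le5h/m$, $4m\le4^m$ and $20e^{3/2}<90$. □

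### E.2 Lemmas for the Lower Bounds

**Lemma E.2.** *Let $D\ge2$ and $q\ge1$ be integers, let $0<\eta\le1/8$, and put $a=\eta q/D^2$. There are multisets $A,A'\subset(0,1]$, with at most $2q+3D$ elements in total, such that*
$$\sum_{x\in A}x^r=\sum_{x\in A'}x^r\qquad(2\le r\le D).$$
*Their sums satisfy*
$$s(A)\ge a,\qquad s(A)-s(A')\ge a/2,\qquad s(A)+s(A')\le(1+4\eta)a+3D.$$

*Proof.* **Part 1. (Real multiplicities)** Let $x_0=\eta/D^2$, and let $x_1,\dots,x_D\in(0,1)$ be the zeros of $\mathcal T_D(1-2x)$. Logarithmic differentiation at zero gives $\sum_{j=1}^Dx_j^{-1}=2D^2$. The Lagrange basis at these nodes is

$$\ell_j(x)=\frac1D\Big\{1+2\sum_{i=1}^{D-1}\mathcal T_i(1-2x)\mathcal T_i(1-2x_j)\Big\},$$

so $|\ell_j|\le2$ on $[0,1]$. For $1\le j\le D$, put $\gamma_j=q(x_0/x_j)^2\ell_j(x_0)$. Interpolating $x^{r-2}$ shows that $\sum_j\gamma_jx_j^r=qx_0^r$ for $2\le r\le D$. In addition,

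$$\sum_j|\gamma_j|x_j\le4qx_0^2D^2=4\eta a,\qquad\sum_j|\gamma_j|\le2qx_0^2(2D^2)^2\le q.$$

**Part 2. (Integer multiplicities)** Define $\Gamma(x)=\sum_j\gamma_jI(x\le x_j)$ on $[0,1]$. Consider the vectors $(\int_0^1x^rf(x)\,dx)_{r=0}^D$ for measurable $f$ with $0\le f\le1$. They form a compact convex set. Among those whose first $D$ coordinates agree with those of $\Gamma-\lfloor\Gamma\rfloor$, choose one with the largest last coordinate.

This vector is a boundary point. By the supporting hyperplane theorem, its function $f$ maximizes $\int\Pi f$ for some nonzero polynomial $\Pi$ of degree at most $D$. Hence $f=I(\Pi>0)$ almost everywhere. This indicator has at most $D+1$ jumps in $(0,1]$, counting a possible final drop to zero at $1$.

Thus $\lfloor\Gamma\rfloor+f$ equals $\sum_ik_iI(x\le y_i)$ almost everywhere, with integers $k_i$ and points $y_i\in(0,1]$. The jump of $\lfloor\Gamma\rfloor$ at $x_j$ has size at most $|\gamma_j|+1$. Therefore

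$$\sum_i|k_i|\le q+3D,\qquad\sum_i|k_i|y_i\le4\eta a+3D.$$

Integrating against $rx^{r-1}$ gives $\sum_ik_iy_i^r=\sum_j\gamma_jx_j^r$ for $1\le r\le D$.

Let $A'$ contain $k_i$ copies of $y_i$ for each positive $k_i$. Let $A$ contain $q$ copies of $x_0$, together with $|k_i|$ copies of $y_i$ for each negative $k_i$. The power sums of orders $2,\dots,D$ then agree, and $s(A)-s(A')=a-\sum_j\gamma_jx_j\ge a/2$. The remaining claims follow from the last display and $qx_0=a$. □

**Lemma E.3.** *For the construction in Section C.1, the distance $\Delta$ satisfies the following bounds, even if the baseline level keeps its label.*

*(a) If $D\ge n$, then $\Delta=0$.*

*(b) For every $\rho\ge1$, we have $\Delta\le4\sqrt n\,J\rho^{-D}\exp(4\rho\lambda g)$.*

*(c) If $M\ge1$, then $\Delta\le4\sqrt n\,J\,2^{-D}\exp(44g^2e^{13\lambda}/M)$.*

*Proof.* Define the *table* of a subsample to be the multiset of its nonzero pairs of positive and negative counts, with the baseline pair specially marked. Given the table, the pattern is uniform by exchangeability of the rows. It suffices to compare tables.

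Finite complex measures on tables form a commutative Banach algebra. The product is convolution under multiset union, and the norm $\|\cdot\|$ is the sum of absolute masses. Identify a pair $(s,t)$ with the one-element table $[s,t]$, and identify $(0,0)$ with the empty table, which is the unit $1$. The function

$$\phi(u,v)=\sum_{s,t\ge0}\psi_s(u)\psi_t(v)[s,t]$$

is entire. It satisfies $\phi(0,0)=1$ and $\|\phi(u,v)\|\le e^{2(|u|+|v|)}$.

**Part 1. (Matching Taylor coefficients)** In this proof, let $u_j$ and $v_j$ be $n$ times the probabilities of $(Z,Y)=(j,1)$ and $(j,-1)$. Define $G_P(\tau)=\prod_j\phi(\tau u_j,\tau v_j)$, where the product is over one block under $P$. Define $G_Q$ in the same way.

For $r=i+k\ge1$, the sums $\sum_ju_j^iv_j^k$ under $P$ and $Q$ differ by

$$\lambda^r\{I(i=0)+I(k=0)-2^{1-r}\}\Big(\sum_{x\in A}x^r-\sum_{x\in A'}x^r\Big).$$

The expression in braces vanishes for $r=1$, and the last factor vanishes for $2\le r\le D$. Near the origin, $\log\phi(u,v)$ is a convergent power series with no constant term. Summing it over the levels and exponentiating gives

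$$G_P(\tau)-G_Q(\tau)=O(\tau^{D+1}).\tag{E.1}$$

Let $\mathcal L_k$ be the law of the table of $k$ rows. Poissonization shows that the product of the factors $\phi(\tau u_j,\tau v_j)$ over all levels equals

$$e^{-n\tau}\sum_{k\ge0}\frac{(n\tau)^k}{k!}\mathcal L_k.$$

The factors outside the blocks are the same under $P$ and $Q$. By (E.1), the two laws $\mathcal L_k$ agree for $k\le D$. This proves (a).

**Part 2. (Reduction to one block)** The laws $\mathcal L_k$ have disjoint supports for different $k$, and $\psi_n(n)\ge1/(e\sqrt n)$. Let $H=\phi(\lambda/2,\lambda/2)$ be the factor of a background level. At $\tau=1$ all factors are probability measures. Replacing the blocks one at a time therefore gives

$$2\Delta\le e\sqrt n\,J\,\|\{G_P(1)-G_Q(1)\}H^M\|.$$

By (E.1) and the Schwarz lemma for Banach-valued functions,

$$\Delta\le e\sqrt n\,J\rho^{-D}\max_{G\in\{G_P,G_Q\}}\ \max_{|\tau|=\rho}\|G(\tau)H^M\|.\tag{E.2}$$

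A block has $\sum_j(u_j+v_j)=2\lambda g$, so the maximum is at most $e^{4\rho\lambda g}$. This proves (b).

**Part 3. (Smoothing by the background levels)** For a complex measure $\chi$ on pairs, put $\|\chi\|_H^2=\sum_{s,t}|\chi(s,t)|^2/H(s,t)$. If $\chi$ has total mass zero, then

$$\|\chi H^k\|\le\|\chi\|_H/\sqrt{k+1}\qquad(k\ge0).\tag{E.3}$$

Indeed, $\chi H^k$ is the image of the measure on $k+1$ pairs $X_1,\dots,X_{k+1}$ whose density relative to $H^{\otimes(k+1)}$ is $(k+1)^{-1}\sum_i(\chi/H)(X_i)$. This density is an average of independent centered variables, so the Cauchy–Schwarz inequality gives (E.3).

Every level in a block has $(u_j,v_j)=\lambda x(\alpha,1-\alpha)$, with $x\in(0,1]$ and $\alpha\in\{0,1/2,1\}$. For $b>0$ and complex $w$, we have $\sum_s|\psi_s(w)|^2/\psi_s(b)=\exp(|w-b|^2/b)$. Hence, for $|\zeta|\le2$,

$$\|\phi(\zeta\lambda\alpha,\zeta\lambda(1-\alpha))\|_H^2\le\exp\{2\lambda(|\zeta|^2+|\zeta|+1/2)\}\le e^{13\lambda}.$$

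After subtracting the value at $\zeta=0$, the Schwarz lemma bounds the norm by $|\zeta|e^{13\lambda/2}$. Thus, for $|\tau|=2$, the measures $\chi_j=\phi(\tau u_j,\tau v_j)-1$ have total mass zero and satisfy

$$S\stackrel{\rm def}{=}\sum_j\|\chi_j\|_H\le4ge^{13\lambda/2}.$$

Expand $G(\tau)H^M=H^M\prod_j(1+\chi_j)$. In a term with $i\ge1$ factors $\chi_j$, assign $\lfloor M/i\rfloor$ factors of $H$ to each of them and apply (E.3). Using $i^i\le e^ii!$ and then the Cauchy–Schwarz inequality with weights $2^{-i}$, we obtain

$$\|G(\tau)H^M\|\le\sum_{i\ge0}\frac{S^i}{i!}\Big(\frac iM\Big)^{i/2}\le\sum_{i\ge0}\frac{(eS^2/M)^{i/2}}{\sqrt{i!}}\le\sqrt2\exp(eS^2/M).$$

Substituting this into (E.2) with $\rho=2$ proves (c). □

## References

Daskalakis, C., Kamath, G., and Tzamos, C. (2015), "On the structure, covering, and learning of Poisson multinomial distributions," *Proceedings of FOCS*, arXiv:1504.08363.

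Fan, J. and Lv, J. (2008), "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

Han, Y. and Niles-Weed, J. (2024), "Approximate independence of permutation mixtures," arXiv:2408.09341.

Hernández, D. G. (2026), "When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information," arXiv:2611.37578.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015), "Minimax estimation of functionals of discrete distributions," *IEEE Transactions on Information Theory*, 61, 2835–2885.

Krein, M. G. and Nudelman, A. A. (1977), *The Markov Moment Problem and Extremal Problems*, American Mathematical Society.

Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. (2009), "Strong lower bounds for approximating distribution support size and the distinct elements problem," *SIAM Journal on Computing*, 39, 813–842.

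Roos, B. (2002), "Multinomial and Krawtchouk approximations to the generalized multinomial distribution," *Theory of Probability and Its Applications*, 46, 103–117.

Rosenblatt, J. D. and Nadler, B. (2016), "On the optimality of averaging in distributed statistical learning," *Information and Inference*, 5, 379–404.

Shamir, O., Srebro, N., and Zhang, T. (2014), "Communication-efficient distributed optimization using an approximate Newton-type method," *Proceedings of ICML*, arXiv:1312.7853.

Valiant, G. and Valiant, P. (2011), "Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs," *Proceedings of STOC*, 685–694.

Valiant, P. (2011), "Testing symmetric properties of distributions," *SIAM Journal on Computing*, 40, 1927–1968.

Wu, Y. and Yang, P. (2016), "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Transactions on Information Theory*, 62, 3702–3720.

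Wu, Y. and Yang, P. (2019), "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *The Annals of Statistics*, 47, 857–883.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024), "Causal inference with high-dimensional discrete covariates," arXiv:2405.00118.

Zhu, X., Pan, R., Wu, S., and Wang, H. (2022), "Feature screening for massive data analysis by subsampling," with supplementary material, *Journal of Business & Economic Statistics*, 40, 1892–1903.
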